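# Learning on manifolds without training: a short proof by an exact change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and O'Dowd showed that a function on an unknown submanifold of a sphere can be recovered from noisy samples by a single sum of localized polynomial kernels. Their proof compares an integral over the manifold with one over a tangent sphere and balances the resulting errors. We choose coordinates in which, near the point of evaluation, the two integrals are equal. The approximation estimate then reduces to Taylor's formula and a geometric series, and the restriction to smoothness $\gamma<2$ disappears. We also correct a normalizing constant in the original statement.

## 1. Introduction

Suppose that $\mathcal D=\{(y_j,z_j)\}_{j=1}^M$ is an independent sample from an unknown distribution $\tau$, and that the $y_j$ lie on an unknown $q$-dimensional submanifold $\mathbb X$ of the sphere $\mathbb S^Q$. The task is to estimate $f(y)=\mathbb E_\tau(z\mid y)$. Mhaskar and O'Dowd [8] proposed the estimator

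$$
F_n(\mathcal D;x)=\frac1M\sum_{j=1}^M z_j\,\Phi_{n,q}(x\cdot y_j),\qquad x\in\mathbb S^Q, \tag{1.1}
$$

where $\Phi_{n,q}$ is the standard localized kernel of the sphere $\mathbb S^q$. It involves no optimization, and it depends on $\mathbb X$ only through $q$.

Their error bound is the main approximation theorem of O'Dowd's dissertation *Learning Without Training* [10, Theorem 2.5.1], and it is the subject of this paper. The dissertation's chapters on transfer learning and classification are separate projects, which we do not discuss.

**Theorem 1.1 (Informal statement).** *Let $f_0$ be the density of the $y_j$. If $ff_0$ has smoothness $\gamma>0$ and $n$ is suitably chosen, then with high probability $F_n(\mathcal D;\cdot)$ is uniformly within $O\big((\log M/M)^{\gamma/(q+2\gamma)}\big)$ of $ff_0$ on $\mathbb X$.*

The proof given here has three features.

1. It needs no expansion of the geodesic distance or of the volume element, and no cutoff radius depending on $n$.
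2. It works for every $\gamma>0$ at no extra cost, whereas [8, 10] require $0<\gamma<2$.
3. It uses no lemma of [8, 10] and no approximation theorem on the sphere. The known decay of the kernel, which those works quote, is proved in the appendix for completeness.

Section 2 discusses earlier work, and Section 3 explains the idea. Section 4 fixes notation. The theorem is stated in Section 5 and proved in Section 6.

## 2. Related Ideas

The estimator, the smoothness classes and the plan of passing to a tangent sphere are due to Mhaskar and O'Dowd [8], following Mhaskar's construction with Hermite functions [7]. Their proof, reproduced in [10], is the only earlier proof of this theorem that we know. Like them, we control the sampling error by Bernstein's concentration inequality on a finite net.

Approximation orders above two are known for other kernels on submanifolds.

- Berenfeld and Hoffmann [1] expand the bias of a density estimator and cancel its terms by Richardson extrapolation.
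- Divol [4] cancels such terms through moment conditions on the kernel and its derivatives.
- Tang, Wu, Cheng and Dunson [14] expand the Gaussian operator in normal coordinates and correct its input recursively.
- Lei, Shi and Yuan [5] combine several Gaussian bandwidths. They pass from smooth to rough functions by interpolation and dyadic decomposition, a classical device that we use as well.

We replace these expansions by the Morse lemma [9, Lemma 2.2], applied to $y\mapsto|y-x|^2$. This is the role the lemma traditionally plays in Laplace's method. Its proof by a matrix square root is also classical; see Palais [12]. In a related spirit, O'Hara and Solanes [11] use the ambient distance as a radial variable to study Riesz energies of submanifolds. Our contribution is the observation that Morse coordinates turn the operator behind (1.1), locally, into exactly the spherical operator.

## 3. An Overview of the Proof

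The mean of $F_n(\mathcal D;x)$ is $\sigma_n(ff_0)(x)$, where

$$
\sigma_n(g)(x)=\int_{\mathbb X}\Phi_{n,q}(x\cdot y)\,g(y)\,d\mu^*(y) \tag{3.1}
$$

and $\mu^*$ is a multiple of the volume measure. The main work is to bound $\sigma_n(g)-g$.

In [8, 10], a neighborhood of $x$ is identified with part of the tangent sphere by a map that preserves the *geodesic* distance from $x$. This map changes the argument of the kernel. One must therefore estimate three errors: the change in the kernel, the change in the volume element, and the tails outside a shrinking ball. The radius $n^{-(\gamma+q+1)/(q+3)}$ used there has to be much larger than $1/n$, which forces $\gamma<2$.

The kernel, however, depends only on the *Euclidean* distance, because $x\cdot y=1-|x-y|^2/2$. We use a smooth map that preserves this distance. The kernel is then unchanged, the Jacobian becomes part of the function, and a fixed neighborhood suffices. On the sphere the kernel reproduces Taylor polynomials, which settles the case of smooth $g$. A general $g$ is a sum of smooth pieces.

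## 4. Background

We write $A\lesssim B$ if $A\le cB$, and $A\sim B$ if also $B\lesssim A$. Constants may depend on $\mathbb X$, $Q$, the filter $h$ below, and fixed parameters such as $\gamma$, $m$, $S$, $c_0$. They never depend on $n$, $M$, $\delta$, $\tau$, the point $x$, or the function being approximated. The supremum norm on a set $A$ is $\|\cdot\|_A$. The norm $\|\cdot\|_{C^m}$ is the largest supremum norm of the covariant derivatives of order at most $m$.

### 4.1 Spherical Polynomials

Let $\omega_q$ be the volume of $\mathbb S^q$, and let $\mu_q^*=\mathrm{vol}/\omega_q$. On any unit sphere, $\Pi_n$ denotes the restrictions of polynomials of degree $<n$. Bernstein's inequality states that

$$
\|P\|_{C^m}\lesssim n^m\|P\|_{C^0},\qquad P\in\Pi_n,\quad n\ge1. \tag{4.1}
$$

Indeed, the rotation fields $u_i\partial_j-u_j\partial_i$ preserve $\Pi_n$ and span every tangent space, and along their orbits $P$ is a trigonometric polynomial of degree $<n$.

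For continuous $F$ on $\mathbb S^q$, put

$$
E_n(F)=\min_{P\in\Pi_n}\|F-P\|_{\mathbb S^q},\qquad 
\|F\|_{W_\gamma(\mathbb S^q)}=\|F\|_{\mathbb S^q}+\sup_{k\ge0}2^{k\gamma}E_{2^k}(F).
$$

We use the same notation on every $q$-dimensional equator of $\mathbb S^Q$, that is, on every rotated copy of $\mathbb S^q$.

### 4.2 Localized Kernels

Fix $h\in C^\infty[0,\infty)$ with $h=1$ on $[0,1/2]$ and $h=0$ on $[1,\infty)$. Let $K_\ell(x\cdot u)$ be the reproducing kernel of the spherical harmonics of degree $\ell$ in $L^2(\mu_q^*)$, and define

$$
\Phi_n(t)=\Phi_{n,q}(t)=\sum_{0\le\ell<n}h(\ell/n)K_\ell(t).
$$

We need two properties of this kernel. The first is immediate from the definition: if $T$ is a polynomial of degree at most $n/2$, then

$$
\int_{\mathbb S^q}\Phi_n(x\cdot u)T(u)\,d\mu_q^*(u)=T(x),\qquad x\in\mathbb S^q. \tag{4.2}
$$

The second is localization (see [6, 13] or the appendix): for every $S>0$,

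$$
|\Phi_n(x\cdot y)|\lesssim n^q(1+n|x-y|)^{-S},\qquad x,y\in\mathbb S^Q,\quad n\ge1. \tag{4.3}
$$

## 5. Function Approximation on Manifolds

Let $1\le q\le Q$, and let $\mathbb X\subseteq\mathbb S^Q$ be a smooth, compact, connected, embedded submanifold of dimension $q$ without boundary. Write $\rho$ for its geodesic distance, $\mathbb B(x,r)$ for its closed geodesic balls, and

$$
\mu^*=\mathrm{vol}_{\mathbb X}/\omega_q .
$$

Remark 5.1 explains this normalization.

For $x\in\mathbb X$, let $\mathbb S_x$ be the $q$-dimensional equator tangent to $\mathbb X$ at $x$. Let $\varepsilon_x$ and $\bar\varepsilon_x$ be the exponential maps of $\mathbb X$ and $\mathbb S_x$ at $x$. Let $\iota^*$ be the smaller of $1$ and the injectivity radius of $\mathbb X$. The map $\eta_x=\varepsilon_x\circ\bar\varepsilon_x^{-1}$ takes the cap of radius $\iota^*$ about $x$ in $\mathbb S_x$ onto $\mathbb B(x,\iota^*)$. Functions supported in such a neighborhood are always extended by zero.

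**Definition 5.1** ([10, Definition 2.5.1]). The class $W_\gamma(\mathbb X)$ consists of those $g\in C(\mathbb X)$ for which

$$
\|g\|_{W_\gamma(\mathbb X)}=\sup_{x,\phi}\|(\phi g)\circ\eta_x\|_{W_\gamma(\mathbb S_x)}<\infty .
$$

The supremum is over $x\in\mathbb X$ and over $\phi\in C^\infty(\mathbb X)$ supported in $\mathbb B(x,\iota^*)$ with $\|\phi\circ\eta_x\|_{W_\gamma(\mathbb S_x)}\le1$.

**Theorem 5.1.** *Let $\gamma>0$ and $c_0>0$. Let $\mathcal D$ be an independent sample of size $M$ from a distribution $\tau$ on $\mathbb X\times[-\|z\|,\|z\|]$ whose first marginal is $f_0\,d\mu^*$. Put $f(y)=\mathbb E_\tau(z\mid y)$, assume that $ff_0\in W_\gamma(\mathbb X)$, and write*

$$
B=\sqrt{\|f_0\|_{\mathbb X}}\,\|z\|+\|ff_0\|_{W_\gamma(\mathbb X)} .
$$

*If $n\ge1$, $0<\delta<1/2$ and*

$$
M\ge c_0\,n^{q+2\gamma}\log(n/\delta), \tag{5.1}
$$

*then with probability at least $1-\delta$,*

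$$
\|F_n(\mathcal D;\cdot)-ff_0\|_{\mathbb X}\lesssim B\,n^{-\gamma}. \tag{5.2}
$$

*In terms of the sample size, let $M\ge2$, $N=\big(M/\log(M/\delta^{q+2\gamma})\big)^{1/(q+2\gamma)}$ and $1\le n\sim\max(1,N)$. Then with probability at least $1-\delta$,*

$$
\|F_n(\mathcal D;\cdot)-ff_0\|_{\mathbb X}\lesssim B\left(\frac{\log(M/\delta^{q+2\gamma})}{M}\right)^{\gamma/(q+2\gamma)}. \tag{5.3}
$$

Taking $f_0$ constant gives regression from uniformly distributed points, and taking $z\equiv1$ gives density estimation. These are the two corollaries drawn in [10].

**Remark 5.1.** In [10], $\mu^*$ is scaled to have total mass one, and this needs correcting. If $\tilde f_0$ is the density for that scaling, then $f_0=(\omega_q/\mathrm{vol}\,\mathbb X)\tilde f_0$. Thus the estimator converges to $(\omega_q/\mathrm{vol}\,\mathbb X)f\tilde f_0$, and not to $f\tilde f_0$. For example, with $z\equiv1$ and uniform samples from a circle of Euclidean radius $1/2$ in $\mathbb S^2$, the limit is $2$. The change of variables in [10, Lemma 2.7.1] treats the measures on $\mathbb X$ and $\mathbb S_x$ as the same multiple of volume, so it tacitly uses our normalization.

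**Remark 5.2.** We have made explicit the balanced choice of $n$ that (5.3) presupposes, since no fixed $n$ can give that rate in general. The hypothesis $\mu^*(\mathbb B(x,r))\lesssim r^q$ of [10] is not needed.

## 6. Proofs

We bound the bias in Section 6.1 and the sampling error in Section 6.2.

### 6.1 Integral Reconstruction Operator

**Theorem 6.1.** *For $\gamma>0$, $g\in W_\gamma(\mathbb X)$ and $n\ge1$,*

$$
\|\sigma_n(g)-g\|_{\mathbb X}\lesssim n^{-\gamma}\|g\|_{W_\gamma(\mathbb X)}.
$$

We first construct the change of variables. Write $U_x=\{y\in\mathbb R^{Q+1}:|y-x|<r\}$.

**Lemma 6.1.** *There is $r>0$ with the following properties. For every $x\in\mathbb X$ we have $\mathbb X\cap U_x\subseteq\mathbb B(x,\iota^*/2)$, and there is a diffeomorphism $\psi:\mathbb S_x\cap U_x\to\mathbb X\cap U_x$ such that*

$$
x\cdot\psi(u)=x\cdot u,\qquad \psi(x)=x,\qquad D\psi(x)=\mathrm{id}. \tag{6.1}
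$$

*The derivatives of $\psi$ of each order are bounded uniformly in $x$.*

*Proof.* Identify the tangent space at $x$ isometrically with $\mathbb R^q$, and regard $\varepsilon_x$ as a map into $\mathbb R^{Q+1}$. By compactness, its derivatives on $|v|\le1$ are bounded uniformly in $x$. We have

$$
\varepsilon_x(v)-x=A(v)v,\qquad A(v)=\int_0^1D\varepsilon_x(tv)\,dt,\qquad A(0)^TA(0)=I .
$$

Hence the map $w(v)=\big(A(v)^TA(v)\big)^{1/2}v$ is smooth near $0$ and satisfies

$$
|w(v)|=|\varepsilon_x(v)-x|,\qquad Dw(0)=I .
$$

Choose $s\le\iota^*/2$, independent of $x$, so that $A^TA$ and $Dw$ are within $1/2$ of $I$ in operator norm on $|v|<s$. By the inverse function theorem, $w$ maps this ball diffeomorphically onto a set containing $\{|\xi|<s/2\}$, and $w^{-1}$ has uniformly bounded derivatives.

Since $\mathbb X$ is compact and embedded, there is $r\le s/2$ such that $x,y\in\mathbb X$ and $|x-y|<r$ imply $\rho(x,y)<s$. Then $\kappa=\varepsilon_x\circ w^{-1}$ maps $\{|\xi|<r\}$ diffeomorphically onto $\mathbb X\cap U_x$, with $|\kappa(\xi)-x|=|\xi|$ and $D\kappa(0)=\mathrm{id}$.

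Take $s$ and $r$ small enough that the same construction gives a chart $\bar\kappa$ of $\mathbb S_x\cap U_x$. The map $\psi=\kappa\circ\bar\kappa^{-1}$ preserves the Euclidean distance from $x$, and so it satisfies (6.1). ∎

For a given $x$, we use the single cutoff $\phi(y)=h(2|y-x|/r)$. It is smooth, equals $1$ for $|y-x|\le r/4$, and vanishes for $|y-x|\ge r/2$. By (4.3), for each $m\ge0$,

$$
|\Phi_n(x\cdot y)|\lesssim n^{-m}\qquad\text{wherever }\phi(y)\ne1. \tag{6.2}
$$

**Lemma 6.2.** *For each integer $m\ge0$, $g\in C^m(\mathbb X)$ and $n\ge1$,*

$$
\|\sigma_n(g)-g\|_{\mathbb X}\lesssim n^{-m}\|g\|_{C^m}.
$$

*Proof.* Let $\|g\|_{C^m}=1$ and fix $x\in\mathbb X$. We may assume $n\ge2m$, since otherwise $|\Phi_n|\lesssim1$ and the claim is trivial. By (6.2), $|\sigma_n((1-\phi)g)(x)|\lesssim n^{-m}$, so it remains to treat $\phi g$.

Let $J$ be the Jacobian of $\psi$, and put $G=J\cdot\big((\phi g)\circ\psi\big)$ on $\mathbb S_x$. Lemma 6.1 gives $\|G\|_{C^m}\lesssim1$, $G(x)=g(x)$, and the exact identity

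$$
\sigma_n(\phi g)(x)=\int_{\mathbb S_x}\Phi_n(x\cdot u)\,G(u)\,d\mu_q^*(u). \tag{6.3}
$$

Let $T$ be the Taylor polynomial of degree $m$ at $x$ of the function $u\mapsto G(u/|u|)$ on the linear span of $\mathbb S_x$. Then $T(x)=g(x)$ and

$$
|G(u)-T(u)|\lesssim|u-x|^m,\qquad u\in\mathbb S_x .
$$

For $|u-x|\le1$ this is Taylor's formula, and elsewhere both $G$ and $T$ are bounded. Now apply (4.2) to $T$, use (4.3) with $S=q+m+1$, and integrate in polar coordinates:

$$
\begin{aligned}
|\sigma_n(\phi g)(x)-g(x)|
&=\left|\int_{\mathbb S_x}\Phi_n(x\cdot u)\,\big(G(u)-T(u)\big)\,d\mu_q^*(u)\right|\\
&\lesssim\int_0^\infty\frac{n^q\,t^{m+q-1}}{(1+nt)^{q+m+1}}\,dt\lesssim n^{-m}.\qquad\blacksquare
\end{aligned}
$$

*Proof of Theorem 6.1.* Let $\|g\|_{W_\gamma(\mathbb X)}\le1$. Fix $x\in\mathbb X$ and an integer $m>\gamma$.

Lemma 6.2 applies in particular to an equator, where $\sigma_n$ takes values in $\Pi_n$. It gives $E_n(\phi\circ\eta_x)\lesssim n^{-m}$, so a fixed multiple of $\phi$ is admissible in Definition 5.1. Therefore $F=(\phi g)\circ\eta_x$ satisfies $\|F\|_{W_\gamma(\mathbb S_x)}\lesssim1$. Since $F(x)=g(x)$ and $x$ is arbitrary, we also have $\|g\|_{\mathbb X}\lesssim1$.

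Taking differences of successive best approximations, write

$$
F=\sum_{k\ge0}P_k,\qquad P_k\in\Pi_{2^k},\qquad\|P_k\|_{\mathbb S_x}\lesssim2^{-k\gamma}.
$$

Put $g_k=\phi\cdot(P_k\circ\eta_x^{-1})$. Then $\sum_kg_k=\phi^2g$ uniformly on $\mathbb X$, and by (4.1),

$$
\|g_k\|_{C^0}\lesssim2^{-k\gamma},\qquad\|g_k\|_{C^m}\lesssim2^{k(m-\gamma)}.
$$

Apply Lemma 6.2 to $g_k$, with order $m$ if $2^k\le n$ and with order $0$ otherwise. Apply (6.2) to the remainder $(1-\phi^2)g$, which vanishes at $x$. This gives

$$
|\sigma_n(g)(x)-g(x)|\lesssim n^{-m}\sum_{2^k\le n}2^{k(m-\gamma)}+\sum_{2^k>n}2^{-k\gamma}+n^{-m}\lesssim n^{-\gamma}.\qquad\blacksquare
$$

### 6.2 Discretization

We use Bernstein's concentration inequality [2, Sections 2.7–2.8]. If $Z_1,\dots,Z_M$ are independent, $|Z_j|\le R$ and $\mathbb EZ_j^2\le V$, then for $t>0$,

$$
\operatorname{Prob}\left(\Big|\frac1M\sum_{j=1}^M(Z_j-\mathbb EZ_j)\Big|\ge t\right)\le2\exp\left(-\frac{Mt^2}{2(V+Rt/3)}\right). \tag{6.4}
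$$

*Proof of Theorem 5.1.* By scaling, let $\|z\|=1$. We may assume that $a=\|f_0\|_{\mathbb X}$ is finite. Since $f_0$ is a probability density, $a\ge1/\mu^*(\mathbb X)\gtrsim1$. Put

$$
\Delta=F_n(\mathcal D;\cdot)-\sigma_n(ff_0).
$$

By Theorem 6.1, estimate (5.2) follows once $\|\Delta\|_{\mathbb X}\lesssim\sqrt a\,n^{-\gamma}$ holds with probability at least $1-\delta$.

Fix $x\in\mathbb X$. The variables $Z_j=z_j\Phi_n(x\cdot y_j)$ have mean $\sigma_n(ff_0)(x)$ and satisfy $|Z_j|\lesssim n^q$. Lemma 6.2 with $m=0$, applied to $y\mapsto\Phi_n(x\cdot y)$, gives

$$
\mathbb EZ_j^2\le a\int_{\mathbb X}\Phi_n(x\cdot y)^2\,d\mu^*(y)\lesssim a\,n^q .
$$

Let $t=K\sqrt a\,n^{-\gamma}$, with a constant $K\ge1$ to be chosen. Since $a+t\lesssim Ka$, (6.4) and (5.1) yield

$$
\operatorname{Prob}(|\Delta(x)|\ge t)\le2\exp\big(-cKMn^{-q-2\gamma}\big)\le2(\delta/n)^{cc_0K}. \tag{6.5}
$$

For every sample, $\Delta$ is a polynomial of degree $<n$ with $\|\Delta\|_{\mathbb S^Q}\lesssim n^q$. By (4.1), its Lipschitz constant on $\mathbb S^Q$ is $\lesssim n^{q+1}$. Choose a Euclidean $n^{-(q+1+\gamma)}$-net $\mathcal C\subseteq\mathbb X$ with $|\mathcal C|\lesssim n^b$, where $b=(Q+1)(q+1+\gamma)$. Then

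$$
\|\Delta\|_{\mathbb X}\le\max_{x\in\mathcal C}|\Delta(x)|+O(n^{-\gamma}).
$$

By (6.5), the maximum exceeds $t$ with probability $\lesssim n^b(\delta/n)^{cc_0K}$. Because $\delta/n\le\min(\delta,1/n,1/2)$, a sufficiently large constant $K$ makes this probability at most $\delta$. This proves (5.2).

For (5.3), put $p=q+2\gamma$ and $L=\log(M/\delta^p)>1$, so that $N^p=M/L\le M$. If $N\ge1$, then $n\sim N$ and

$$
n^p\log(n/\delta)\lesssim N^pL=M .
$$

So (5.1) holds for a suitable constant $c_0$, and (5.2) gives (5.3). If $N<1$, then $n\lesssim1$, and for every sample the error is $\lesssim\|z\|+\|ff_0\|_{\mathbb X}\lesssim B\le BN^{-\gamma}$. ∎

## Appendix. Localization of the Kernel

We prove (4.3) by the usual method of summation by parts; compare [6, 13].

Write $K_\ell=d_\ell R_\ell$. Here $d_\ell\lesssim(\ell+1)^{q-1}$ is the dimension of the space of spherical harmonics of degree $\ell$, and $R_\ell$ is the ultraspherical polynomial normalized by $R_\ell(1)=1$. The standard facts we need [3, Chapter 1 and Appendix B] are $|R_\ell|\le1$ on $[-1,1]$, $tR_0=R_1$, and

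$$
(2\ell+q-1)\,tR_\ell=(\ell+q-1)R_{\ell+1}+\ell R_{\ell-1},\qquad\ell\ge1 .
$$

The coefficients of a polynomial $\Psi=\sum\alpha(\ell)K_\ell$ are $\alpha(\ell)=\int\Psi(x\cdot u)R_\ell(x\cdot u)\,d\mu_q^*(u)$. By the recurrence, $(1-t)\Psi(t)$ has coefficient $\alpha(0)-\alpha(1)$ at $\ell=0$. For $\ell\ge1$ its coefficient is

$$
(\mathcal L\alpha)(\ell)=-\frac{\alpha(\ell+1)-2\alpha(\ell)+\alpha(\ell-1)}2-\frac{q-1}{2\ell+q-1}\cdot\frac{\alpha(\ell+1)-\alpha(\ell-1)}2 .
$$

Fix an integer $k\ge1$ and let $n\ge4k+4$. Take $\alpha(\ell)=h(\ell/n)$, regarding $\ell$ as a real variable. For $1\le j\le k$, the function $\mathcal L^j\alpha$ is supported in $[n/2-j,\,n+j]$, and its $i$th derivative is $O(n^{-2j-i})$ for every $i\ge0$. This follows by induction on $j$: differences are bounded by the corresponding derivatives, and on this interval the $i$th derivative of $(2\ell+q-1)^{-1}$ is $O(n^{-1-i})$. The coefficient at $\ell=0$ vanishes at each step. Hence

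$$
(1-t)^k|\Phi_n(t)|\le\sum_{1\le\ell\le2n}|(\mathcal L^k\alpha)(\ell)|\,d_\ell\lesssim n^{q-2k},\qquad -1\le t\le1 .
$$

We also have $|\Phi_n|\lesssim\sum_{\ell<n}d_\ell\lesssim n^q$, which in particular covers $n<4k+4$. Since $1-x\cdot y=|x-y|^2/2$, these two bounds with $2k\ge S$ give (4.3). ∎

## References

[1] C. Berenfeld and M. Hoffmann, *Density estimation on an unknown submanifold*, Electron. J. Stat. 15 (2021); arXiv:1910.08477.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.

[4] V. Divol, *Measure estimation on manifolds: an optimal transport approach*, Probab. Theory Related Fields 183 (2022); arXiv:2102.07595.

[5] G. Lei, L. Shi and X. Yuan, *High-order Gaussian approximation of Besov functions on manifolds*, arXiv:2610.27022, 2026.

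[6] H. N. Mhaskar, *Polynomial operators and local smoothness classes on the unit interval*, J. Approx. Theory 131 (2004).

[7] H. N. Mhaskar, *A direct approach for function approximation on data defined manifolds*, Neural Networks 132 (2020); arXiv:1908.00156.

[8] H. N. Mhaskar and R. O'Dowd, *Learning on manifolds without manifold learning*, Neural Networks 181 (2025); arXiv:2402.12687.

[9] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[10] R. O'Dowd, *Learning Without Training*, Ph.D. dissertation, Claremont Graduate University, 2026; arXiv:2602.17985.

[11] J. O'Hara and G. Solanes, *Regularized Riesz energies of submanifolds*, Math. Nachr. 291 (2018); arXiv:1512.07935.

[12] R. S. Palais, *The Morse lemma for Banach spaces*, Bull. Amer. Math. Soc. 75 (1969).

[13] P. Petrushev and Y. Xu, *Localized polynomial frames on the interval with Jacobi weights*, J. Fourier Anal. Appl. 11 (2005); arXiv:math/0508581.

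[14] T. Tang, N. Wu, X. Cheng and D. Dunson, *Adaptive Bayesian regression on data with low intrinsic dimensionality*, arXiv:2407.09286.
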